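\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{alemma}{Lemma}
\newenvironment{proof}{{\noindent\bf Proof:}}{\hfill$\Box$\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\rank}{rank}
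\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{A chordality criterion for the calmness of block semidefinite rank constraint systems and its applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study rank constraints on compact sets of positive semidefinite $k\times k$ block matrices in which the same linear measurements are prescribed on every block. For each $k\ge6$, we determine the measurements for which the partial perturbation of this system is calm for every right-hand side and every rank bound. They are those whose span, closed under transposition, has a perfect elimination sequence. This property extends chordality from graphs to matrix spaces and can be decided in polynomially many arithmetic operations. It yields a global Lipschitz-type error bound for every $k\ge1$, without a Slater condition. If it fails and $k\ge6$, some strictly feasible right-hand side admits no H\"older error bound of exponent greater than $1/2$. As applications, for $k\ge6$ the same property characterizes when the DC penalty of the rank constraint and a family of DC surrogates of the rank are exact for all right-hand sides and all Lipschitz objectives.
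\end{abstract}

\noindent{\bf AMS:} 90C31; 90C22; 49K40; 15A83

\section{Introduction}\label{sec1}

Let $\Sy^n$ be the space of real symmetric $n\times n$ matrices and $\Sy^n_+$ its positive semidefinite (PSD) cone. Let $n=kp$, and partition $X\in\Sy^n$ into blocks $X_{ij}\in\R^{p\times p}$. Given $A_1,\ldots,A_m\in\R^{p\times p}$ and a right-hand side $b=(b_{ijl})$, put
\begin{equation}\label{Omega}
 \Omega(b):=\big\{X\in\Sy^n_+\mid \langle A_l,X_{ij}\rangle=b_{ijl}\ \text{ for }i,j=1,\ldots,k,\ l=1,\ldots,m\big\}.
\end{equation}
For $k=1$ this is the feasible set of a general semidefinite program. Larger $k$ arise when the data are matrices, as in relaxations of orthogonality constraints, block covariance completion and interpolation by completely positive maps. We consider the problems
\begin{gather}
 \min_{X\in\Omega(b)}\big\{f(X)\ \ {\rm s.t.}\ \rank(X)\le r\big\},\label{constr}\\
 \min_{X\in\Omega(b)}\big\{f(X)+\nu\rank(X)\big\},\label{reg}
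\end{gather}
where $r\in\{1,\ldots,n\}$, $\nu>0$ and $f$ is Lipschitz continuous on $\Omega(b)$. Our standing assumption is that the space
\[
 \cV:={\rm span}\{A_1,A_1^\top,\ldots,A_m,A_m^\top\}
\]
contains a symmetric positive definite matrix. This is equivalent to the compactness of the nonempty sets $\Omega(b)$. We call $b$ strictly feasible if $\Omega(b)$ contains a positive definite matrix.

Let $\Gamma_r(b)$ be the feasible set of \eqref{constr}. The rank constraint can be written as $\eta_r(X)=0$, where $\eta_r(X):=\|X\|_*-\|X\|_{(r)}$ is the difference of the nuclear norm and the Ky Fan $r$-norm. Penalizing this difference-of-convex (DC) function goes back to Gao and Sun \cite{GS}. Qian, Pan and Liu \cite{QPL} showed that the penalty is exact whenever the partial perturbation
\[
 \mathcal S_r(\tau):=\{X\in\Omega(b)\mid\eta_r(X)=\tau\}
\]
is calm at $0$ for every point of $\Gamma_r(b)$. They also derived equivalent DC surrogates of \eqref{reg} from this property. Write $\Xi$ for the affine space defined by the equations in \eqref{Omega}, and $\Lambda_r^+$ for the PSD matrices of rank at most $r$. Their sufficient condition for calmness at $\overline X\in\Gamma_r(b)$ is
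\begin{equation}\label{crit}
 [-\mathcal N_{\Xi}(\overline X)]\cap\mathcal N_{\Lambda_r^+}(\overline X)=\{0\}.
\end{equation}
They verified \eqref{crit} for several particular systems, extending the error bounds of Bi and Pan \cite{BP}, and proposed the search for further practical criteria. At points of rank $r$, condition \eqref{crit} is primal nondegeneracy \cite{AHO}. Conditions of this type are assumed in the analysis of factorized semidefinite programs \cite{BVB} and in recent exact penalty methods for rank constraints \cite{WXL}.

Condition \eqref{crit} is only sufficient, and it has to be checked for each $b$ and each feasible point. In applications, however, the matrices $A_l$ describe the model and $b$ is the data. It is therefore natural to ask which models are calm for all data. The corresponding question about integrality of polyhedra leads to total unimodularity \cite{HK}. Here it leads to the following notion.

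\begin{definition}\label{def-chordal}
The space $\cV$ is called chordal if there are $G_1,\ldots,G_s\in\Sy^p_+$ such that the spaces $\cV_j:=\{A\in\cV\mid AG_i=G_iA=0\text{ for all }i<j\}$ satisfy $\cV_{s+1}=\{0\}$ and
\[
 AG_jA'\in\cV\qquad\text{for all }A,A'\in\cV_j,\ j=1,\ldots,s.
\]
We call $G_1,\ldots,G_s$ a perfect elimination sequence.
\end{definition}

Our main contribution is to prove, for each fixed $k\ge6$, that $\mathcal S_r$ is calm for all $b$, all $r$ and all feasible points if and only if $\cV$ is chordal; see Theorem \ref{thm-main}. Chordality is sufficient for every $k\ge1$, including right-hand sides that are not strictly feasible. If $\cV$ is not chordal and $k\ge6$, then every H\"older error bound of exponent greater than $1/2$ fails for some strictly feasible $b$. Chordality can be decided by solving at most $p$ linear systems; see Theorem \ref{thm-structure}. Some restriction on $k$ is needed for the necessity, which is false for $k=1$ (Example \ref{ex-k1}).

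When $\cV$ is the sparsity pattern of a graph, Definition \ref{def-chordal} is the usual chordality. Chordal graphs govern PSD completion \cite{GJSW}. Qi \cite{Qi} proved nondegeneracy for their strictly feasible completion problems, and they are exactly the graphs of singularity degree at most one \cite{DPW,Tan}. Elimination structures beyond graphs occur in the theory of homogeneous cones \cite{TV}, and Ishi \cite{Ishi} introduced a class of cones containing both the homogeneous and the chordal ones. An algebro-geometric extension of chordality is given in \cite{BSV}. The sufficiency part of our theorem is in the spirit of these works. The main difficulty is the necessity, for which we know of no precedent: the matrix $G_1$ must be extracted from an error bound, with no graph or preferred basis at hand. Proposition \ref{prop-dirac}, which does this, is an analogue for matrix spaces of Dirac's theorem on simplicial vertices \cite{Dirac}.

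Our second contribution concerns the reformulations studied in \cite{QPL}. For $k\ge6$, we show that chordality is necessary and sufficient for each of the following to be exact for all right-hand sides and all Lipschitz objectives: the DC penalty, the Schatten $q$-penalty \cite{LLCD} with $1/2<q<1$, the truncated difference penalty \cite{MLH}, and the DC surrogates \cite{LBP} of \eqref{reg}; see Section \ref{sec4}.

\section{Notation and preliminaries}\label{sec2}

The eigenvalues of $X\in\Sy^n$ are $\lambda_1(X)\ge\cdots\ge\lambda_n(X)$, so that $\eta_r(X)=\sum_{i>r}\lambda_i(X)$ on $\Sy^n_+$. Matrix spaces carry the trace inner product, and distances refer to the Frobenius norm.

The letter $V$ denotes a finite dimensional real or complex inner product space. Dimensions of complex spaces are taken over $\C$. For subspaces $U,W\subseteq V$, we write $\Pi_U$ for the orthogonal projector onto $U$, $\Hom(W,U)$ for the linear maps from $W$ to $U$, and $\cH(W)$ for the self-adjoint operators on $W$. Operators on a subspace are extended by zero. We put $H_{UW}:=\Pi_UH|_W$, and $R\ominus W:=R\cap W^\perp$ for $W\subseteq R$.

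If $\cU$ is a space of operators closed under adjoints, $L_k(\cU)$ denotes the real space of self-adjoint $k\times k$ block operators with all blocks in $\cU$. For any $X^0\in\Omega(b)$ we have
\begin{equation}\label{OmegaL}
 \Omega(b)=\{X\in\Sy^n_+\mid X-X^0\in L_k(\cV)^\perp\},\qquad L_k(\cV)^\perp=L_k(\cV^\perp).
\end{equation}

Let $V=U\oplus W$ be an orthogonal decomposition. For spaces $M\subseteq\cH(U)$, $\cB\subseteq\Hom(W,U)$ and $M'\subseteq\cH(W)$, and for $A\in\cH(U)$ and $T\in\Hom(W,U)$, define
\[
 [M,\cB,M']:=\left\{\begin{pmatrix}A'&B\\B^*&C\end{pmatrix}\,\Big|\,A'\in M,\ B\in\cB,\ C\in M'\right\},\quad
 \cE(A,T):=\begin{pmatrix}A&AT\\T^*A&T^*AT\end{pmatrix}.
\]
The operators $\cE(A,T)$ are exactly the self-adjoint operators whose range meets $W$ only in $0$. The range of $\cE(A,T)$ is $\{(x,T^*x)\mid x\in\Ran A\}$. Any self-adjoint operator with range inside it equals $\cE(A',T)$ for some $A'$ with $\Ran A'\subseteq\Ran A$.

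\subsection{Calmness and normal cones}\label{sec2.1}

The mapping $\mathcal S_r$ is calm at $0$ for $\overline X\in\Gamma_r(b)$ if there is $\kappa>0$ such that
\begin{equation}\label{eb}
 \dist(X,\Gamma_r(b))\le\kappa\,\eta_r(X)
\end{equation}
for all $X\in\Omega(b)$ near $\overline X$. The cones in \eqref{crit} are limiting normal cones \cite{RW}, and $\mathcal N_\Xi(\overline X)=L_k(\cV)$ by \eqref{OmegaL}. Since $\Lambda_r^+$ is invariant under congruence, every $H\in\mathcal N_{\Lambda_r^+}(\overline X)$ satisfies $H\overline X=0$. The converse holds when $\rank\overline X=r$, because $\Lambda_r^+$ then agrees near $\overline X$ with the manifold of symmetric matrices of rank $r$.

\subsection{Spaces with the range property}\label{sec2.2}

\begin{definition}
A real subspace $L\subseteq\cH(V)$ has the range property if it contains a positive definite operator and, for every nonzero $H\in L$, there is a nonzero PSD operator $P\in L$ with $\Ran P\subseteq\Ran H$. A subspace of $V$ is called a support of $L$ if it is the range of a PSD element of $L$.
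\end{definition}

The range property is invariant under congruence. It also passes to limits, by an argument modeled on the approximation of proximal normals under set convergence (cf.\ \cite[Chapter 6]{RW}).

\begin{lemma}\label{lem-limit}
Let $L^j\subseteq\cH(V)$ be spaces with the range property whose orthogonal projectors converge to that of $L$. If $L$ contains a positive definite operator $E$, then $L$ has the range property.
\end{lemma}
\begin{proof}
Let $0\ne H\in L$, $W=\Ran H$ and $N=\ker H$. If $N=\{0\}$, take $P=E$. Otherwise choose a closed ball $\mathbb B$ around $H$ on which $Z_{WW}$ is invertible. For $Z\in\mathbb B$ define $K(Z):N\to W\oplus N$, the Schur complement $\Sigma(Z)$ and $g(Z)$ by
\[
 K(Z)=\begin{pmatrix}-Z_{WW}^{-1}Z_{WN}\\ I\end{pmatrix},\quad
 \Sigma(Z)=K(Z)^*ZK(Z),\quad g(Z)=\tr\Sigma(Z)+\|Z-H\|_F^2 .
\]
For small $\varepsilon>0$ we have $\Sigma(H+\varepsilon E)=\varepsilon E_{NN}+O(\varepsilon^2)\succ0$. Hence, for large $j$, the compact set $\{Z\in L^j\cap\mathbb B\mid\Sigma(Z)\succeq0\}$ contains the projection of $H+\varepsilon E$ onto $L^j$. Let $Z^j$ minimize $g$ on this set. Then $\limsup_jg(Z^j)\le g(H+\varepsilon E)=O(\varepsilon)$, and so $Z^j\to H$.

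Choose a PSD $P^j\in L^j$ of unit norm with $\Ran P^j\subseteq\Ran Z^j$. For small $|t|$, both $Z^j+tP^j$ and its $WW$ block have constant inertia. By additivity of inertia, $\Sigma(Z^j+tP^j)\succeq0$. Thus, for large $j$, the derivative of $g$ at $Z^j$ along $P^j$ vanishes:
\[
 \tr\big(K(Z^j)^*P^jK(Z^j)\big)+2\langle Z^j-H,P^j\rangle=0 .
\]
A cluster point $P$ of $\{P^j\}$ is a nonzero PSD element of $L$ with $\tr P_{NN}=0$. Therefore $\Ran P\subseteq W$.
\end{proof}

We apply this lemma to the following limits. Let $V=V_0\oplus\cdots\oplus V_d$ be an orthogonal decomposition, and give the block $H_{V_iV_j}$ degree $i+j$. The leading part of $H\ne0$ is its nonzero homogeneous component of highest degree. Let ${\rm in}(L)$ be the span of the leading parts of the elements of $L$. This space is graded, and each of its nonzero homogeneous elements is a leading part. If $D_t$ multiplies $V_i$ by $t^i$, a basis of $L$ adapted to the degree shows that $D_tLD_t\to{\rm in}(L)$ as $t\to\infty$.

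For a support $W$ of $L$ and $U=W^\perp$, define
\begin{gather*}
 L_W:=\{H\in L\mid\Ran H\subseteq W\}\subseteq\cH(W),\qquad L/W:=\{H_{UU}\mid H\in L\}\subseteq\cH(U),\\
 \cB(L,W):=\{H_{UW}\mid H\in L,\ H_{UU}=0\}.
\end{gather*}

\begin{lemma}\label{lem-support}
Let $L$ have the range property and let $W$ be a support of $L$.
\begin{itemize}
\item[(i)] The spaces $L_W$, $L/W$ and $[L/W,\cB(L,W),L_W]$ have the range property.
\item[(ii)] A subspace $R\supseteq W$ is a support of $L$ if and only if $R\ominus W$ is a support of $L/W$. In that case $(L/W)_{R\ominus W}=L_R/W$.
\end{itemize}
\end{lemma}
\begin{proof}
{\bf(i)} The claim for $L_W$ is immediate. For $V_0=W$ and $V_1=U$, the space ${\rm in}(L)$ equals $[L/W,\cB(L,W),L_W]$ and contains a positive definite operator. It has the range property by Lemma \ref{lem-limit}, and hence so does ${\rm in}(L)_U=L/W$.

\noindent{\bf(ii)} The ``only if'' part and the inclusion $L_R/W\subseteq(L/W)_{R\ominus W}$ are clear. Suppose that $V_1:=R\ominus W$ is a support of $L/W$, and put $M=(L/W)_{V_1}$, $V_0=W$ and $V_2=R^\perp$. Consider the elements of ${\rm in}(L)$ with components of even degree only. They have the form $F\oplus A$ with $F\in\cH(V_0\oplus V_2)$ and $A\in M$, and every $A\in M$ occurs. The space $\cK=\{F\mid F\oplus0\in{\rm in}(L)\}$ contains a positive definite operator, built from degrees $0$ and $4$. Since $M$ also contains one, so does ${\rm in}(L)$. By Lemma \ref{lem-limit}, ${\rm in}(L)$ has the range property.

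Let $A$ generate an extreme ray of the PSD cone of $M$, so that $M_{\Ran A}=\R A$. Choose $F\succeq0$ of least rank with $F\oplus(-A)\in{\rm in}(L)$. No nonzero element of $\cK$ has its range in $\Ran F$, since adding a suitable multiple of it to $F$ would lower the rank and keep $F$ PSD.

There is a nonzero PSD $P\in{\rm in}(L)$ with range in $\Ran F\oplus\Ran A$. Replacing $P$ by $P+D_{-1}PD_{-1}$, we may assume $P=F'\oplus A'$. Then $A'=sA$ with $s\ge0$. The operator $F'+sF$ lies in $\cK$ and has its range in $\Ran F$, so it is zero. As $P\ne0$, this forces $s>0$ and $F=0$.

Thus $0\oplus A$ is the leading part of some $H\in L$. All blocks of $H$ involving $V_2$ vanish, so $H\in L_R$ and $A\in L_R/W$. The extreme rays span $M$, whence $M=L_R/W$. Finally, take $H\in L_R$ whose $V_1V_1$ block is positive definite, and add a large PSD element of $L$ with range $W$. The sum is PSD with range $R$.
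\end{proof}

\begin{lemma}\label{lem-nullity}
Let $L$ have the range property, and let $d$ be the least rank of a nonzero PSD element of $L$. Then every singular PSD element of $L$ has nullity at least $d$.
\end{lemma}
\begin{proof}
Let $i_+$ count positive eigenvalues. Suppose that $Z\in L$ is PSD with nullity in $[1,d)$. For a positive definite $E\in L$ and small $\varepsilon>0$, we have $1\le i_+(\varepsilon E-Z)<d$. Among all $H\in L$ with $1\le i_+(H)<d$, choose one of least rank, and let $P$ be given by the range property. For large $t$ we have $i_+(H+tP)\ge\rank P\ge d$. So there is a first $t>0$ at which $H+tP$ is singular on $\Ran H$. At this $t$, monotonicity and continuity of the eigenvalues give $i_+(H+tP)=i_+(H)$. This contradicts the choice of $H$.
\end{proof}

\section{Characterization of calmness and examples}\label{sec3}

We first relate the range property to chordality, and then relate both to the calmness of $\mathcal S_r$.

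\subsection{The range property and chordality}\label{sec3.1}

The key step is carried out over $\C$. The proof enlarges a support onto which Schur complements can be taken inside the space. Such supports play the role of the monophonically convex sets of a chordal graph \cite{FJ}. The enlargement is selected by a weight: for a complex subspace $\cB\subseteq\Hom(W,U)$ and a subspace $R\subseteq U$, put
\begin{equation}\label{weight}
 \cB_R:=\cB\cap\Hom(W,R),\qquad w(R):=\dim R+\dim\big(\Hom(W,R)/\cB_R\big).
\end{equation}
Then $w(\{0\})=0$, and $w$ is strictly increasing with respect to inclusion.

\begin{proposition}\label{prop-dirac}
Let $\cU$ be a complex space of operators on $V\ne\{0\}$ that is closed under adjoints and contains $I$. Suppose that $L_2(\cU)$ has the range property, and let $L=L_1(\cU)$. Then there are an orthogonal decomposition $V=U\oplus W$ with $U\ne\{0\}$ and a complex subspace $\cB\subseteq\Hom(W,U)$ such that
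\begin{equation}\label{simplicial}
 L=[\R I,\cB,L_W]\qquad\text{and}\qquad B^*B\in L_W\ \text{ for all }B\in\cB .
\end{equation}
\end{proposition}
\begin{proof}
We use induction on $\dim V$. Write $L_2=L_2(\cU)$. The space $L=(L_2)_{V\oplus0}$ has the range property. If $W$ is a support of $L$, the $2\times2$ block spaces of the complex spans of $L_W$ and $L/W$ are $(L_2)_{W\oplus W}$ and $L_2/(W\oplus W)$. By Lemma \ref{lem-support}(i), the hypotheses therefore pass to $L_W$ and $L/W$, up to a congruence that restores the identity.

\medskip\noindent{\bf Step 1: $\cB(L,W)$ is a complex subspace for every support $W$.}
Let $U=W^\perp$, and let $H\in L$ satisfy $H_{UU}=0$. Both $W\oplus0$ and $V\oplus W$ are supports of $L_2$. The compression of $\left(\begin{smallmatrix}0&H\\H&0\end{smallmatrix}\right)$ to $U\oplus V$ has its range in $U\oplus W$. By Lemma \ref{lem-support}(ii), it is also the compression of an element of $L_2$ with range in $V\oplus W$. The upper right block $A\in\cU$ of that element satisfies $AU=\{0\}$ and $A_{UW}=H_{UW}$. For $z\in\C$, the operator $zA+\bar zA^*\in L$ has $UU$ block $0$ and $UW$ block $zH_{UW}$.

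\medskip\noindent{\bf Step 2: a maximal Schur-closed support.}
Call a support $W$, with $U=W^\perp$, Schur-closed if $H_{WW}-H_{WU}H_{UU}^{-1}H_{UW}\in L_W$ for every positive definite $H\in L$. The support $\{0\}$ is Schur-closed. From now on, let $W\ne V$ be a Schur-closed support of largest dimension, and put
\[
 U=W^\perp,\qquad M=L/W,\qquad\cB=\cB(L,W).
\]
For every $H\in L$, we have
\begin{equation}\label{schur}
 H_{WW}+\lambda I-H_{WU}(H_{UU}+\lambda I)^{-1}H_{UW}\in L_W
\end{equation}
for large $\lambda$. By rationality, this holds for every real $\lambda$ for which the inverse exists. Letting $\lambda\to0$ gives
\begin{equation}\label{short}
 H-\cE(H_{UU},T)\in L_W\qquad\text{whenever }H\in L\text{ and }H_{UW}=H_{UU}T .
\end{equation}

Next let $A\in M$ and $B\in\cB$. Choose $H,H'\in L$ with $H_{UU}=A$, $H'_{UU}=0$ and $H'_{UW}=B$. Apply \eqref{schur} to $H+sH'$. The coefficient of $s^2$ shows that $B^*(A+\lambda I)^{-1}B\in L_W$. If $B=AT$, letting $\lambda\to0$ gives $T^*AT\in L_W$.

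It follows that $\widehat L:=[M,\cB,\cH(W)]$ has the range property. Indeed, if the range of a nonzero element of $\widehat L$ contains a vector $0\ne v\in W$, we can take $P=vv^*$. Otherwise the element has the form $\cE(A,T)$ with $AT\in\cB$. It then lies in $[M,\cB,L_W]$, and Lemma \ref{lem-support}(i) applies.

\medskip\noindent{\bf Step 3: the least increment of the weight.}
Let $\mu>0$ be the minimum of $w(R)-w(R')$ over all pairs of supports $R'\subsetneq R$ of $M$. We claim that it is attained by a pair with $R'=\{0\}$.

Choose a minimizing pair with $\dim R$ as small as possible. If $W=\{0\}$, then $w=\dim$, and the claim follows from Lemma \ref{lem-nullity} applied to $M_R$. So let $W\ne\{0\}$, and suppose that $R'\ne\{0\}$. Let $R''$ be maximal among the supports strictly contained in $R'$, and put
\[
 U^\circ=R\ominus R'',\qquad R^\circ=R'\ominus R'',\qquad M^\circ=M_R/R'',\qquad\cB^\circ=\Pi_{U^\circ}\cB_R .
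\]
By Lemma \ref{lem-support}, the space $[M^\circ,\cB^\circ,\cH(W)]=\widehat L_{R\oplus W}/R''$ has the range property. Moreover, the supports of $M^\circ$ are the spaces $Q\ominus R''$, where $Q$ is a support of $M$ with $R''\subseteq Q\subseteq R$.

Apply Lemma \ref{lem-support}(ii) to the supports $R''\subseteq Q\oplus W$ of $\widehat L_{R\oplus W}$. It shows that $\Pi_{U^\circ}$ maps $\cB_Q$ onto $\cB^\circ_{Q\ominus R''}$. The kernel of this map is $\cB_{R''}$. Hence the weight $w^\circ$ defined by $\cB^\circ$ satisfies
\begin{equation}\label{wcirc}
 w^\circ(Q\ominus R'')=w(Q)-w(R'').
\end{equation}
No support lies strictly between $R'$ and $R$, by the minimality of $\mu$. So $R^\circ$ is both a minimal nonzero support and a maximal proper support of $M^\circ$.

A change $(M^\circ,\cB^\circ)\mapsto(D^*M^\circ D,D^*\cB^\circ)$ with $D$ invertible preserves the range property, the inclusions between supports and their weights. We may thus assume $I\in M^\circ$. Since $\dim U^\circ<\dim V$, the induction hypothesis gives $U^\circ=U_1\oplus U_2$ with $U_1\ne\{0\}$ and
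\[
 M^\circ=[\R I,\cF,M'],\qquad \cF\text{ complex},\qquad F^*F\in M'\ \text{ for all }F\in\cF .
\]
Here $I\in M'$, and $U_2\ne\{0\}$ because $M^\circ$ has a nonzero proper support.

We show that $M'$ has no nonzero proper support. If $R^\circ\subseteq U_2$, then $R^\circ=U_2$ by maximality, and the assertion follows from minimality. Otherwise a PSD element with range $R^\circ$ dominates a positive multiple of some $\cE(I,F)\in M^\circ$. By minimality, $R^\circ=\Ran\cE(I,F)$. Parametrize its orthogonal complement by $y\mapsto(-Fy,y)$. Then $M^\circ/R^\circ$ is congruent to
\[
 \{C-F^*F'-F'^*F+aF^*F\mid a\in\R,\ F'\in\cF,\ C\in M'\}=M'.
\]
The assertion now follows from maximality and Lemma \ref{lem-support}(ii).

Consequently $M'=\R I$, and Lemma \ref{alem} in the Appendix applies to $M^\circ$, $\cB^\circ$ and $R^\circ$. In view of \eqref{wcirc}, it yields a support $Q$ of $M$ with
\[
 R''\subsetneq Q\subseteq R\qquad\text{and}\qquad w(Q)-w(R'')\le w(R)-w(R')=\mu .
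\]
Since $w(R)-w(R'')>\mu$, we have $Q\ne R$. This contradicts the choice of $R$ and proves the claim.

\medskip\noindent{\bf Step 4: $M=\R I$.}
Let $R_1$ be a support of $M$ with $w(R_1)=\mu$. It is a minimal nonzero support, so $M_{R_1}=\R P_1$ for a PSD operator $P_1$. By Lemma \ref{lem-support}(ii), $W^+:=W\oplus R_1$ is a support of $L$. We prove that it is Schur-closed.

Let $H\in L$ be positive definite. Take the largest $t$ with $H_{UU}-tP_1\succeq0$, and let $R_2\ne U$ be the range of this operator. Then $R_1+R_2=U$, so the addition maps
\[
 R_1\times R_2\to U,\qquad
 \frac{\Hom(W,R_1)}{\cB_{R_1}}\times\frac{\Hom(W,R_2)}{\cB_{R_2}}\to\frac{\Hom(W,U)}{\cB}
\]
are surjective. By the definition of $\mu$, we have $w(U)\ge w(R_1)+w(R_2)$. Hence both maps are bijective, which means that
\[
 R_1\cap R_2=\{0\}\qquad\text{and}\qquad\cB=\cB_{R_1}+\cB_{R_2}.
\]

By Lemma \ref{lem-support}(ii), $tP_1$ and $H_{UU}-tP_1$ are the $UU$ blocks of some $H_1\in L_{W\oplus R_1}$ and $H_2\in L_{W\oplus R_2}$. The $UW$ block of $H-H_1-H_2$ lies in $\cB_{R_1}+\cB_{R_2}$. An element of $L$ with $UU$ block $0$ and $UW$ block in $\cB_{R_i}$ belongs to $L_{W\oplus R_i}$. We can therefore modify $H_1$ and $H_2$, keeping their $UU$ blocks, so that $H=H_1+H_2$.

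The $UU$ block of $H_2$ has range $R_2$, so \eqref{short} applies to $H_2$. It gives an operator $E\in H_2+L_W$ with $\Ran E\cap W=\{0\}$. Since $\Ran E\subseteq W\oplus R_2$, we even have $\Ran E\cap W^+=\{0\}$, while $H-E\in L_{W^+}$. The Schur complement of $E$ onto $W^+$ has its range in $\Ran E\cap W^+$, so it vanishes. The Schur complement of $H$ onto $W^+$ is therefore $H-E\in L_{W^+}$.

Thus $W^+$ is Schur-closed. By the choice of $W$, we get $W^+=V$ and $M=\R P_1=\R I$.

\medskip\noindent{\bf Step 5: conclusion.}
Taking $H=0$ in \eqref{schur} gives $\Pi_W\in L$, and hence $\Pi_U\in L$. If $H\in L$ has blocks $aI$, $B$ and $C$, then \eqref{schur} gives $C-B^*B/(a+\lambda)\in L_W$ for all large $\lambda$. So $C\in L_W$ and $B^*B\in L_W$. Also $B\in\cB$, because $H-a\Pi_U\in L$. This proves \eqref{simplicial}.
\end{proof}

We return to the real space $\cV$ and describe the recognition procedure. Put $W_1=\R^p$. Given $W_j$, regard
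\[
 \cV^{(j)}:=\{A\in\cV\mid\Ran A+\Ran A^\top\subseteq W_j\}
\]
as a space of operators on $W_j$, and define
\begin{equation}\label{alg}
 \cG_j:=\{G\in\Hom(W_j,W_j)\mid\cV^{(j)}G\,\cV^{(j)}\subseteq\cV^{(j)}\},\qquad
 W_{j+1}:=\bigcap_{G\in\cG_j}\ker G\subseteq W_j .
\end{equation}

\begin{theorem}\label{thm-structure}
Under the standing assumption, the following statements are equivalent:
\begin{itemize}
\item[(i)] $\cV$ is chordal;
\item[(ii)] $L_k(\cV)$ has the range property for every $k\ge1$;
\item[(iii)] $L_4(\cV)$ has the range property;
\item[(iv)] the recursion \eqref{alg} gives $W_{p+1}=\{0\}$.
\end{itemize}
Given a basis of $\cV$, they can be decided in $O(p^9)$ arithmetic operations and comparisons.
\end{theorem}
\begin{proof}
We first show that $\cG_1$ contains a PSD matrix with kernel $W_2$, and that $W_2$ is a support of $L_1(\cV)$. Replacing $\cV$ by $D^\top\cV D$ replaces $\cG_1$ by $D^{-1}\cG_1D^{-\top}$ and $W_2$ by $D^\top W_2$. So we may assume $I\in\cV$. Then $\cG_1\subseteq\cV$ and $\cV\cG_1\subseteq\cV$. It follows that $\cG_1$ is closed under products, and it is clearly closed under transposition. The sum of $G^\top G$ over a basis of $\cG_1$ is a PSD element of $\cG_1$ with kernel $W_2$. The projector onto its range is a polynomial in it without constant term, so it lies in $\cG_1\subseteq\cV$. Hence $\Pi_{W_2}\in\cV$. By induction, every $W_j$ is a support, and $\cG_j$ contains a PSD matrix $G_j$ with range $W_j\ominus W_{j+1}$.

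\noindent(i)$\Rightarrow$(ii). Let $G_1,\ldots,G_s$ be a perfect elimination sequence, and let $0\ne H\in L_k(\cV)$. Since $\cV_{s+1}=\{0\}$, there is a least $j$ with $H(I_k\otimes G_j)\ne0$. All blocks of $H$ lie in $\cV_j$. So $P=H(I_k\otimes G_j)H$ is a nonzero PSD element of $L_k(\cV)$ with $\Ran P\subseteq\Ran H$.

\noindent(ii)$\Rightarrow$(iii) is trivial.

\noindent(iii)$\Rightarrow$(iv). Condition (iii) passes to each $\cV^{(j)}$ by Lemma \ref{lem-support}(i). It thus suffices to show that (iii) implies $\cG_1\ne\{0\}$. Assume $I\in\cV$ and put $\cU=\cV+{\rm i}\cV$. The map
\[
 H'+{\rm i}H''\mapsto\begin{pmatrix}H'&-H''\\H''&H'\end{pmatrix}
\]
identifies $L_2(\cU)$ with the elements of $L_4(\cV)$ that commute with $J=\left(\begin{smallmatrix}0&-I\\I&0\end{smallmatrix}\right)$. Their ranges are $J$-invariant. Replacing $P$ by $P+JPJ^\top$ shows that $L_2(\cU)$ has the range property.

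Apply Proposition \ref{prop-dirac}. As $\cB$ is complex, $\cU$ consists of all matrices $\left(\begin{smallmatrix}zI&B\\B'^*&C\end{smallmatrix}\right)$ with $z\in\C$, $B,B'\in\cB$ and $C\in L_W+{\rm i}L_W$. By polarization, $B'^*B\in L_W+{\rm i}L_W$. Therefore $\cU\,\Pi_U\,\cU\subseteq\cU$. The entrywise real part of $\Pi_U$ has positive trace and belongs to $\cG_1$.

\noindent(iv)$\Rightarrow$(i). The matrices $G_1,\ldots,G_p$ of the first paragraph give $\cV_j=\cV^{(j)}$, so they form a perfect elimination sequence.

Finally, $\cG_1$ is the orthogonal complement of the span of $\cV\,\cV^\perp\cV$. A basis of this span is obtained by two Gaussian eliminations, each on at most $p^4$ matrix products, at a cost of $O(p^8)$. The same bound holds in each of the at most $p$ rounds.
\end{proof}

\subsection{Calmness of $\mathcal S_r$ for all right-hand sides}\label{sec3.2}

\begin{theorem}\label{thm-main}
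Suppose that $\cV$ contains a positive definite matrix.
\begin{itemize}
\item[(a)] Let $\cV$ be chordal and $k\ge1$. For all $b$ and $r$ with $\Gamma_r(b)\ne\emptyset$, there is $\kappa>0$ such that \eqref{eb} holds on all of $\Omega(b)$. If $b$ is strictly feasible, then \eqref{crit} holds at every point of $\Gamma_r(b)$.
\item[(b)] Let $\cV$ be nonchordal and $k\ge6$. Then there are a strictly feasible $b$, an integer $r$ and a matrix $X^0\in\Gamma_r(b)$ of rank $r$ at which \eqref{crit} fails. Moreover, there are $c_1,c_2>0$ and a curve $X(t)\in\Omega(b)$ tending to $X^0$ as $t\downarrow0$ such that
\begin{equation}\label{curve}
 \dist(X(t),\Gamma_r(b))\ge c_1t\quad\text{and}\quad\eta_r(X(t))\le c_2t^2\qquad\text{for all small }t>0.
\end{equation}
\end{itemize}
Consequently, for each fixed $k\ge6$ the following statements are equivalent:
\begin{itemize}
\item[(i)] $\cV$ is chordal;
\item[(ii)] for all $b$ and $r$, the mapping $\mathcal S_r$ is calm at $0$ for every point of $\Gamma_r(b)$;
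\item[(iii)] for all strictly feasible $b$ and all $r$, condition \eqref{crit} holds at every point of $\Gamma_r(b)$;
\item[(iv)] for all strictly feasible $b$, all $r$ and all $\overline X\in\Gamma_r(b)$, there are $\kappa>0$ and $q>1/2$ such that $\dist(X,\Gamma_r(b))\le\kappa\,\eta_r(X)^q$ for all $X\in\Omega(b)$ near $\overline X$.
\end{itemize}
\end{theorem}
\begin{proof}
The equivalences follow at once from (a) and (b).

\medskip\noindent{\bf(a)} By Theorem \ref{thm-structure} and \eqref{OmegaL}, it suffices to treat a set
\[
 \Omega=\{X\in\Sy^n_+\mid X-X^0\in L^\perp\},
\]
where $X^0\succeq0$ and $L\subseteq\Sy^n$ is any space with the range property. Let $\Gamma_r=\Omega\cap\Lambda_r^+\ne\emptyset$.

Suppose first that $\Omega$ contains a positive definite matrix, which we take as $X^0$. We claim that
\begin{equation}\label{nondeg}
 X\in\Omega,\quad H\in L,\quad HX=0\quad\Longrightarrow\quad H=0.
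\end{equation}
Otherwise the range property gives a nonzero PSD $P\in L$ with $PX=0$. Then $0=\langle P,X\rangle=\langle P,X^0\rangle>0$, which is absurd. By Section \ref{sec2.1}, \eqref{nondeg} implies \eqref{crit}.

Define $\Psi:\R^{n\times r}\to L$ by $\Psi(Y)=\Pi_L(YY^\top-X^0)$. Its zeros are the factors of the points of $\Gamma_r$. The adjoint of its derivative is $H\mapsto2HY$, which is injective at each zero by \eqref{nondeg}. By the Lyusternik--Graves theorem (see \cite{DR}) and compactness, on every bounded set we have $\dist(Y,\Psi^{-1}(0))\le\kappa'\|\Psi(Y)\|_F$ for some $\kappa'$.

Given $X\in\Omega$, let $YY^\top$ be the truncation of $X$ to its $r$ largest eigenvalues. Then
\[
 \|\Psi(Y)\|_F\le\|X-YY^\top\|_F\le\eta_r(X).
\]
These $Y$ form a bounded set, and $Y\mapsto YY^\top$ is Lipschitz on bounded sets. This proves \eqref{eb} on $\Omega$.

If $\Omega$ contains no positive definite matrix, we use facial reduction \cite{BW}. Separating $X^0+L^\perp$ from the positive definite cone gives a nonzero PSD $P\in L$ with $\langle P,X^0\rangle=0$. All elements of $\Omega$ then vanish on $W=\Ran P$. So $\Omega$ is a set of the same form on $W^\perp$, with $L/W$ in place of $L$. This space has the range property by Lemma \ref{lem-support}(i). The error bound follows by induction on $n$, the case $r\ge n$ being trivial.

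\medskip\noindent{\bf(b)} By Theorem \ref{thm-structure}, there is $0\ne H\in L_4(\cV)$ whose range $W$ contains the range of no nonzero PSD element of $L_4(\cV)$.

We first find a $2\times4$ block matrix $D$ with blocks in $\cV^\perp$ such that $DHD^\top\ne0$. Suppose that there is none. The off-diagonal block of $DHD^\top$ then shows that $D_1HD_2^\top=0$ for all block rows $D_1,D_2$ over $\cV^\perp$. Let $V_0\subseteq\R^p$ be the span of the ranges of the matrices in $\cV^\perp$. Then $H$ maps $V_0^4$ into $(V_0^\perp)^4$. Either $HV_0^4\ne\{0\}$ or $W\subseteq(V_0^\perp)^4$. In both cases $W$ contains a nonzero $v\in(V_0^\perp)^4$. The blocks of $vv^\top$ are orthogonal to $\cV^\perp$, so $vv^\top\in L_4(\cV)$. This contradicts the choice of $H$.

Choose a positive definite $G\in\Sy^{2p}$ with $c_0:=\langle G,DHD^\top\rangle\ne0$. Relative to $\R^n=\R^{4p}\oplus\R^{2p}\oplus\R^{(k-6)p}$, put
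\[
 X^0=\begin{pmatrix}\Pi_{\ker H}&0&0\\0&G^{-1}&0\\0&0&I\end{pmatrix},\qquad
 Z=\begin{pmatrix}0&D^\top&0\\D&0&0\\0&0&0\end{pmatrix}\in L_k(\cV)^\perp .
\]
Let $b$ be the right-hand side of $X^0$, $N=W^\perp\subseteq\R^n$ and $r=\dim N=\rank X^0$. Extended by zero, $H$ lies in $L_k(\cV)$ and satisfies $HX^0=0$. So \eqref{crit} fails at $X^0$. Note also that $Z_{WW}=0$ and
\[
 Q:=Z_{WN}(X^0_{NN})^{-1}Z_{NW}=(D^\top GD)_{WW},\qquad\langle H,Q\rangle=c_0 .
\]

No nonzero PSD element of $L_k(\cV)$ has its range in $W$. By separation, there is $Z'\in L_k(\cV)^\perp$ with $Z'_{WW}\succ0$. Scale it so that $Z'_{WW}\succ Q$, and define
\[
 X(t)=X^0+tZ+t^2Z'.
\]
The Schur complement of $X(t)$ onto $W$ is $t^2(Z'_{WW}-Q)+O(t^3)$. Hence $X(t)$ is a positive definite point of $\Omega(b)$ for small $t>0$, and $b$ is strictly feasible. Since $\eta_r(X(t))$ is the sum of the $\dim W$ smallest eigenvalues,
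\[
 \eta_r(X(t))\le\tr X(t)_{WW}=t^2\tr Z'_{WW}.
\]

If the first inequality in \eqref{curve} held for no $c_1>0$, there would be points $Y=X^0+tZ+o(t)$ in $\Gamma_r(b)$ along a sequence $t\downarrow0$. The block $Y_{NN}$ is invertible and $\rank Y\le\dim N$, so
\[
 Y_{WW}=Y_{WN}Y_{NN}^{-1}Y_{NW}=t^2Q+o(t^2).
\]
This gives $0=\langle H,X^0\rangle=\langle H,Y\rangle=c_0t^2+o(t^2)$, a contradiction.
\end{proof}

\begin{remark}
{\bf(a)} At a given point, \eqref{crit} can be stronger than calmness. For instance, it fails at all points of rank $r$ when $b$ is not strictly feasible, whereas Theorem \ref{thm-main}(a) still applies. The equivalence of (ii) and (iii) shows that, for $k\ge6$, the criterion of \cite{QPL} loses nothing as a test of the model.

\noindent{\bf(b)} If $\cV$ is chordal, the least rank on $\Omega(b)$ is the same for all strictly feasible $b$. Indeed, these $b$ form a convex set. In this set, the condition $\Gamma_r(b)\ne\emptyset$ is open because $\Psi$ is a submersion at its zeros, and it is closed by compactness.
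\end{remark}

\subsection{Chordal and nonchordal examples}\label{sec3.3}

\begin{example}
If $\cV$ is an algebra, it is chordal with $s=1$ and $G_1=I$. The diagonal matrices give the correlation matrices of \cite[Example 3.2]{QPL}. The space $\R I$ gives the trace constraint and the orthogonality constraints of \cite[Example 3.5]{QPL}. The space in \cite[Example 3.4]{QPL} is spanned by $e_1e_1^\top$ and $(2e_i-e_1)(2e_i-e_1)^\top$ for $i\ge2$, where $e_i$ are the coordinate vectors. It is congruent to the diagonal matrices, and so it is chordal by Theorem \ref{thm-structure}. All these systems are therefore calm for every right-hand side.
\end{example}

\begin{example}
Let $\cV$ be spanned by the matrix units $E_{uv}$ for which $u=v$ or $uv$ is an edge of a given graph. The algebra $\cG_1$ is stable under multiplication by diagonal matrices on both sides, so it is spanned by matrix units. It contains $E_{vv}$ exactly when the neighbors of $v$ form a clique. Thus each round of \eqref{alg} deletes the simplicial vertices. By \cite{Dirac,FG}, $\cV$ is chordal if and only if the graph is chordal.
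\end{example}

\begin{example}
Let $\cV'\subseteq\R^{p'\times p'}$ be a chordal space satisfying the standing assumption. Let $\cB\subseteq\R^{d\times p'}$ be a subspace with $B^\top B'\in\cV'$ for all $B,B'\in\cB$. Then
\[
 \cV=\left\{\begin{pmatrix}aI_d&B\\B'^\top&C\end{pmatrix}\,\Big|\,a\in\R,\ B,B'\in\cB,\ C\in\cV'\right\}
\]
is chordal, with $G_1={\rm Diag}(I_d,0)$. For $\cV'=\R^{p'\times p'}$ the space $\cB$ is arbitrary. So one may prescribe one diagonal block of a PSD matrix, the trace of the complementary block, and any linear measurements of the off-diagonal block. The resulting system is calm for all data and all $r$.
\end{example}

\begin{example}
When $I\in\cV$, the proof of Theorem \ref{thm-structure} shows that the projector $\Pi$ onto $W_2^\perp$ lies in $\cG_1\subseteq\cV$. Chordality requires $\Pi\ne0$. This rules out the following spaces, to which Theorem \ref{thm-main}(b) therefore applies.
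\begin{itemize}
\item $\cV={\rm span}\{I,B\}$, where $B\in\Sy^p$ has at least three distinct eigenvalues. The only nonzero projector in $\cV$ is $I$, and $B^2\notin\cV$.
\item The Toeplitz matrices of order $p\ge2$. A nonzero Toeplitz projector has $\Pi_{pp}>0$, and $E_{1p}\Pi E_{p1}=\Pi_{pp}E_{11}$ is not Toeplitz.
\item $\cV=\{A\otimes I+I\otimes B\}$ on $\R^{p_1}\otimes\R^{p_2}$ with $p_1,p_2\ge2$, which prescribes both partial traces. The space $W_2$ is invariant under the irreducible action of ${\rm O}(p_1)\times{\rm O}(p_2)$. So $\Pi\ne0$ would give $\Pi=I$, but $\cV$ is not an algebra.
\end{itemize}
\end{example}

The last example shows that chordality is not necessary when $k=1$.

\begin{example}\label{ex-k1}
Let $p=3$ and $\cV=\{A\mid A_{11}+A_{22}=2A_{33}\}$. The range property of $L_1(\cV)$ fails at ${\rm Diag}(1,-1,0)$, so $\cV$ is not chordal. For $k=1$, every nonempty $\Omega(b)$ is a segment $X_t=(1-t)X_0+tX_1$, $0\le t\le1$. If $\rank X_{1/2}\le r$, then $\Gamma_r(b)=\Omega(b)$. Otherwise $X_t\succeq2\min\{t,1-t\}X_{1/2}$ gives
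\[
 \eta_r(X_t)\ge2\min\{t,1-t\}\,\eta_r(X_{1/2}),\qquad\eta_r(X_{1/2})>0.
\]
In both cases $\mathcal S_r$ is calm at $0$ for every feasible point.
\end{example}

\section{Applications of the characterization}\label{sec4}

The positive statements of this section follow the route from error bounds to exactness taken in \cite{BP,LBP,QPL}, and we include their short proofs. The negative statements show that, for $k\ge6$, no larger class of models has these properties for all data.

\subsection{Exactness of penalties for problem \eqref{constr}}

Let $\theta$ be one of the functions
\[
 \theta_q(X)=\sum_{i>r}\lambda_i(X)^q\quad(0<q\le1),\qquad
 \theta_F(X)=\sum_{i\ge r}\lambda_i(X)-\Big(\sum_{i\ge r}\lambda_i(X)^2\Big)^{1/2}.
\]
Here $\theta_1=\eta_r$ is the DC penalty, and $\theta_F$ is the truncated difference of the nuclear and Frobenius norms. By \cite[Appendix, Lemma 2]{QPL}, $\eta_r/2\le\theta_F\le\eta_r$ on $\Sy^n_+$. Consider
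\begin{equation}\label{pen}
 \min_{X\in\Omega(b)}\big\{f(X)+\rho\,\theta(X)\big\}.
\end{equation}

\begin{theorem}\label{thm-pen}
{\bf(a)} Let $\cV$ be chordal, $k\ge1$, $\Gamma_r(b)\ne\emptyset$, and let $f$ be Lipschitz on $\Omega(b)$. For each of the above $\theta$ and all large $\rho$, problems \eqref{pen} and \eqref{constr} have the same global minimizers.

\noindent{\bf(b)} Let $\cV$ be nonchordal and $k\ge6$. There are a strictly feasible $b$, an $r$ with $\Gamma_r(b)\ne\emptyset$ and a Lipschitz $f$ with the following property. If $\theta=\theta_F$ or $\theta=\theta_q$ with $q>1/2$, then for every $\rho>0$ all global minimizers of \eqref{pen} have rank greater than $r$.
\end{theorem}
\begin{proof}
{\bf(a)} Since $\Omega(b)$ is compact, $\theta\ge c\,\eta_r$ on $\Omega(b)$ for some $c>0$. Let $\ell$ be a Lipschitz constant of $f$, and let $Y$ be a point of $\Gamma_r(b)$ nearest to $X\in\Omega(b)$. Theorem \ref{thm-main}(a) gives
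\[
 f(X)+\rho\,\theta(X)\ge f(Y)+(\rho c-\ell\kappa)\eta_r(X).
\]
As $\theta$ vanishes on $\Gamma_r(b)$, the claim holds for $\rho>\ell\kappa/c$.

\noindent{\bf(b)} Take $b$ and $r$ from Theorem \ref{thm-main}(b), and let $f=-\dist(\cdot,\Gamma_r(b))$. The objective of \eqref{pen} is zero on $\Gamma_r(b)$. By \eqref{curve}, its value at $X(t)$ is at most $-c_1t+o(t)$, which is negative for small $t$.
\end{proof}

\subsection{Equivalence of DC surrogates for problem \eqref{reg}}

Let $\phi$ be a convex function, finite on a neighborhood of $[0,1]$, with $\min_{[0,1]}\phi=0$ and $\phi(1)=1$. The surrogates of \cite{LBP,QPL}, which include the capped-$\ell_1$, SCAD and MCP functions, can be written as
\begin{equation}\label{sur}
 \min_{X\in\Omega(b)}\Big\{f(X)+\nu\sum_{i=1}^nh(\rho\lambda_i(X))\Big\},\qquad
 h(s):=\min_{0\le t\le1}\{\phi(t)+s(1-t)\}.
\end{equation}
The function $h$ is concave, $h(0)=0$, and $h(s)=1$ for $s\ge\gamma:=\phi'_-(1)>0$. Together with the definition of $h$, this gives
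\begin{equation}\label{hbound}
 \min\{1,s/\gamma\}\le h(s)\le\min\{1,s\}\qquad\text{for }s\ge0 .
\end{equation}

\begin{theorem}\label{thm-sur}
Fix $\phi$ as above and $\nu>0$.

\noindent{\bf(a)} Let $\cV$ be chordal, $k\ge1$, $\Omega(b)\ne\emptyset$, and let $f$ be Lipschitz on $\Omega(b)$. For all large $\rho$, problems \eqref{sur} and \eqref{reg} have the same global minimizers.

\noindent{\bf(b)} Let $\cV$ be nonchordal and $k\ge6$. There are a strictly feasible $b$ and a Lipschitz $f$ such that, for all large $\rho$, problems \eqref{sur} and \eqref{reg} have no global minimizer in common.
\end{theorem}
\begin{proof}
Let $F$ and $F_\rho$ be the objectives of \eqref{reg} and \eqref{sur}. By \eqref{hbound}, $F_\rho\le F$.

\noindent{\bf(a)} We allow $r=0$, with $\eta_0=\tr$. By Theorem \ref{thm-main}(a), one constant $\kappa$ works in \eqref{eb} for all $r$ with $\Gamma_r(b)\ne\emptyset$. Given $X\in\Omega(b)$, let $r$ be the number of its eigenvalues that are at least $\gamma/\rho$. Then $\eta_r(X)\le n\gamma/\rho$. By compactness, this forces $\Gamma_r(b)\ne\emptyset$ once $\rho$ exceeds a threshold independent of $X$. Let $Y$ be a point of $\Gamma_r(b)$ nearest to $X$, and $\ell$ a Lipschitz constant of $f$. By \eqref{hbound},
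\[
 F_\rho(X)\ge f(X)+\nu r+\frac{\nu\rho}{\gamma}\eta_r(X)\ge F(Y)+\Big(\frac{\nu\rho}{\gamma}-\ell\kappa\Big)\eta_r(X).
\]
For large $\rho$ the two optimal values therefore agree, and minimizers of $F$ minimize $F_\rho$. A minimizer $X$ of $F_\rho$ has $\eta_r(X)=0$, so $X=Y$ minimizes $F$.

\noindent{\bf(b)} Take $b$, $r$ and $X^0$ from Theorem \ref{thm-main}(b). Choose $0<\delta<\nu/2$ such that $\lambda_r(X)\ge\delta$ on the ball $\|X-X^0\|_F\le2\delta$. With $\beta>2+\nu r/\delta$, put
\[
 f(X)=-\dist(X,\Gamma_r(b))+\beta\max\{0,\|X-X^0\|_F-\delta\}.
\]
Outside the ball, $f\ge(\beta-2)\delta>\nu r$. Inside it, $F\ge\nu(r+1)-2\delta>\nu r$ at points of rank greater than $r$, and $F\ge\nu r=F(X^0)$ at points of rank $r$. So every minimizer of $F$ lies in the ball and has rank $r$. For $\rho\ge\gamma/\delta$, the value of $F_\rho$ at such a minimizer is $\nu r$. On the other hand, \eqref{curve} and \eqref{hbound} give
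\[
 F_\rho(X(t))\le\nu r-c_1t+\nu\rho c_2t^2<\nu r
\]
for small $t>0$.
\end{proof}

\section{Conclusions}

For compact block semidefinite systems with at least six block rows, we showed that calmness of the rank constraint for all right-hand sides is equivalent to chordality of the constraint space, a property that can be tested by linear algebra. In the same setting, chordality decides whether the DC penalty and the DC surrogates are exact for all right-hand sides and all Lipschitz objectives. Chordality is sufficient for every $k$ and is not necessary for $k=1$. We do not know whether it is necessary for $2\le k\le5$. Unbounded systems and systems with inequality constraints are not covered by our results.

\bigskip
\noindent{\bf\large Appendix}

\begin{alemma}\label{alem}
Let $U=U_1\oplus U_2$ be an orthogonal sum of nonzero complex spaces. Let $M=[\R I,\cF,\R I]$, where $\cF\subseteq\Hom(U_2,U_1)$ is a complex subspace with $F^*F\in\R I$ for all $F\in\cF$. Let $\cB\subseteq\Hom(W,U)$ be a complex subspace such that $[M,\cB,\cH(W)]$ has the range property, and let $w$ be the weight \eqref{weight}. Then, for every support $R\ne U$ of $M$, there is a nonzero support $Q$ of $M$ with $w(Q)\le w(U)-w(R)$.
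\end{alemma}
\begin{proof}
For $A\in M$, let $\Phi(A)$ be the compression of the operator $T\mapsto AT$ on $\Hom(W,U)$ to $\cB^\perp$. Put $\widetilde M=\{A\oplus\Phi(A)\mid A\in M\}$. It acts on a space of dimension $w(U)$. The operator $A\oplus\Phi(A)$ is PSD, or positive definite, exactly when $A$ is.

Let $A\succeq0$ have range $Q$. Then $\ker\Phi(A)=\{T\in\cB^\perp\mid\Pi_QT=0\}$, so $\rank\Phi(A)=\dim(\Pi_Q\cB^\perp)$. The space $\Pi_Q\cB^\perp$ is the orthogonal complement of $\cB_Q$ in $\Hom(W,Q)$. Hence $\rank(A\oplus\Phi(A))=w(Q)$. By Lemma \ref{lem-nullity}, it now suffices to prove that $\widetilde M$ has the range property.

Semidefinite elements need no argument. Fix an indefinite
\[
 A=\begin{pmatrix}aI&F_0\\F_0^*&cI\end{pmatrix}\in M,\qquad\cK:=\ker\Phi(A)=\{T\in\cB^\perp\mid AT\in\cB\}.
\]
We must find a nonzero PSD $P\in M$ with $\Ran P\subseteq\Ran A$ and $PT=0$ for all $T\in\cK$.

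Consider first a single $T\in\cK$. The range property, applied to $\cE(A,T)\in[M,\cB,\cH(W)]$, gives a nonzero PSD $P_T\in M$ with $\Ran P_T\subseteq\Ran A$ and $P_TT\in\cB$. Then $\langle T,P_TT\rangle=0$, so $P_TT=0$. This settles the case $\cK=\{0\}$. For $T\ne0$ the operator $P_T$ is singular. Since Schur complements in $M$ are scalar, $P_T$ is then a positive multiple of $\Pi_{U_2}$ or of $\cE(I,F)$ for some $F\in\cF$.

\medskip\noindent{\bf Case 1: $A$ is singular.}
If $a\ne0$, the scalar Schur complement would vanish and $A$ would be semidefinite. So $a=0$ and $F_0\ne0$. As $F_0$ is injective, $\ker A$ is a nonzero subspace of $U_1$. No $\cE(I,F)$ vanishes on it. Hence $P_T$ is a multiple of $\Pi_{U_2}$ for every $0\ne T\in\cK$, and $P=\Pi_{U_2}$ works.

\medskip\noindent{\bf Case 2: $A$ is nonsingular.}
The condition on the range is now void. Write $T=(T_1,T_2)$ with $T_i\in\Hom(W,U_i)$. If $T_2=0$ for all $T\in\cK$, take $P=\Pi_{U_2}$. Otherwise the elements with $T_2\ne0$ are dense in $\cK$. Each of them satisfies $T_1=-FT_2$ for some $F\in\cF$, because $P_TT=0$.

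By polarization, $F^*F'=(F,F')I$ for an inner product $(\cdot,\cdot)$ on $\cF$. So the map
\[
 (\cF\oplus\C)\otimes\Hom(W,U_2)\to\Hom(W,U),\qquad(F\oplus z)\otimes Y\mapsto(FY,zY),
\]
is an isometry. The elementary tensors form a closed set, so this map identifies $\cK$ with a linear space of elementary tensors. In such a space, one of the two factors is common to all elements.

If the common factor is the first one, it can be taken as $(-F)\oplus1$, and $P=\cE(I,F)$ works. Otherwise $\cK=\mathcal Z\otimes Y$ with $Y\ne0$ and $\dim\mathcal Z\ge2$. Since $\langle T,AT\rangle=0$ on $\cK$, we have
\[
 a(F,F)+2\,{\rm Re}\big(\bar z\,(F_0,F)\big)+c|z|^2=0\qquad\text{for all }F\oplus z\in\mathcal Z .
\]
The space $\mathcal Z$ contains a nonzero element with $z=0$, so $a=0$. As $A$ is nonsingular, $F_0^*$ is injective. Thus $\dim\cF\cdot\dim U_2\le\dim U_1\le\dim U_2$. It follows that $\dim\cF\le1$ and $\mathcal Z=\cF\oplus\C$. The last displayed identity then gives $A=0$, a contradiction.
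\end{proof}

\end{document}
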